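# The Price of an Unknown Instrument Propensity in Nonparametric IV Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well model selection can work in nonparametric instrumental variable (IV) regression with exogenous covariates. The selection guarantee of Regularized DeepIV has two apparent weaknesses: (1) if the best candidate has squared error $\epsilon^2$, the selected one is promised no better than $\epsilon$; (2) source conditions of order $\beta>1$ bring no gain. We prove that no estimator can remove either weakness, even when the first stage is known and the solution is unique. The cause is the instrument propensity, which does not appear in the IV equation. If there are $M$ candidates and the propensity is known to relative accuracy $\tau$, the minimax squared $L_2$ error is of order
$$\epsilon^2+\nu^{\frac{2\beta}{\beta+1}}+\mathbf 1\{\beta>1\}\,\tau^{2-\frac1\beta}\,\nu,\qquad \nu=\sqrt{\log M/n}+\tau\epsilon .$$
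Without information on the propensity, a retuned Regularized DeepIV selection rule is optimal. For small $\tau$, a new validation score attains the rate. Our construction also shows that the rate stated for iterated Regularized DeepIV without a density lower bound needs an additional assumption.

## 1 Introduction

Nonparametric IV (NPIV) regression seeks a solution $h_0$ of $\mathbb E[Y-h(X)\mid Z]=0$. With $\mathcal Th=\mathbb E[h(X)\mid Z]$ and $r_0=\mathbb E[Y\mid Z]$, the equation reads $\mathcal Th=r_0$. In many applications the two sides share covariates, so that $X=(S,W)$ and $Z=(S,Q)$.

Li, Lan, Syrgkanis, Wang and Uehara (2024) proposed Regularized DeepIV (RDIV), together with a rule, Best-ERM, that chooses among $M$ candidates by a Tikhonov-regularized validation loss. Suppose the first stage is known, the best candidate has $L_2$ error $\epsilon$, and $\delta_n^2=\log M/n$. Under a source condition of order $\beta$, their Theorem 13 bounds the squared error by
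$$\delta_n^2/\alpha^2+\alpha^{\min\{\beta,1\}}+\epsilon^2/\alpha, \tag{1}$$
where $\alpha$ is the regularization parameter. Validation in ordinary regression loses a constant factor against the best candidate. The bound (1) loses at least a square root, whatever $\alpha$ is. It also stops improving at $\beta=1$. Saturation of this kind is usually a defect of the algorithm, and is cured by iteration.

We show that, with covariates, both losses belong to the problem. They are governed by the *instrument propensity*, the law of $Q$ given $S$. Our contributions are as follows.

- **(a)** We prove a lower bound for all estimators that is sharp jointly in $n$, $M$, $\epsilon$ and the accuracy $\tau$ to which the propensity is known.
- **(b)** We give matching upper bounds, by Best-ERM when the propensity is unknown and by a new rule otherwise.
- **(c)** We show that saturation persists for a well-specified four-dimensional linear class.

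**Table 1.** Squared $L_2$ error for $\beta>1$ and a known first stage, with $\nu=\delta_n+\tau\epsilon$.

| | Propensity | Rate | Matching lower bound |
|---|---|---|---|
| Bound (1), best $\alpha$ | not used | $\epsilon+\delta_n^{2/3}$ | |
| This paper | unknown | $\epsilon+\delta_n$ | ✓ |
| This paper | accuracy $\tau$ | $\epsilon^2+\nu^{2\beta/(\beta+1)}+\tau^{2-1/\beta}\nu$ | ✓ |

## 2 Related Works

**NPIV with general function approximation.** Bennett et al. (2023a) also obtain a squared error that is linear in the approximation error. For well-specified classes, Bennett et al. (2023b) and Ghassami et al. (2025) obtain the squared error $\delta_n^{2\min\{\beta,1\}/(1+\min\{\beta,1\})}$. Our analysis of Best-ERM is an argument of the same type. These two papers, and Tan and Syrgkanis (2026), obtain faster rates for large $\beta$ when the class also contains the population Tikhonov iterates. We show that such an assumption cannot simply be omitted.

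**Model selection.** Ghassami et al. (2025) analyze cross-validation with a debiased loss, and Tan and Syrgkanis (2026) tune $\alpha$ by a discrepancy principle. Lan and Syrgkanis (2024) prove oracle inequalities for a binary instrument with known propensity and bounded pseudo-outcomes. These are upper bounds. On the negative side, Deaner (2019) studies sensitivity to invalid instruments, and Amortila et al. (2023) study approximation factors in linear off-policy evaluation. Our instruments are exactly valid.

**Lower bounds.** Chen and Reiss (2011), and Shen et al. (2025) in the case with covariates, reduce NPIV to indirect regression with a known operator. Bounds proved at a fixed design cannot detect the terms involving $\tau$. Robins and Ritov (1997) discovered that a propensity can determine what is achievable even though it factors out of the likelihood. We borrow the device of correlated random signs from Robins et al. (2009) and from the structure-agnostic bounds of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024), which concern scalar functionals. That device produces the product $\tau\epsilon$. The term $\tau^{2-1/\beta}\nu$ comes from a mechanism that is, to our knowledge, new: an undetectable change in the propensity rotates the singular functions of $\mathcal T$.

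## 3 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L_2$ inner product and norm under the true law $P$, and $\mathbb E_n$ for the average over $n$ i.i.d. observations. Constants in $\lesssim$ and $\asymp$ depend only on $\beta$ and on the bound $\Lambda$ below. We set
$$\bar\beta=\min\{\beta,1\},\qquad \delta_{n,\ell}^2=\frac{\log M+\ell}{n},\qquad \delta_n=\delta_{n,0},\qquad \Phi(a)=a^\beta+\tau_\beta a,$$
where $\tau_\beta=\tau^{2-1/\beta}$ if $\beta>1$ and $\tau_\beta=0$ otherwise.

Let $J$ be the self-adjoint contraction on $L_2(X)\oplus L_2(Z)$ that acts as $\mathcal T$ on functions of $X$ and as $\mathcal T^*$ on functions of $Z$. For $a>0$, define by spectral calculus
$$E_a=\mathbf 1\{|J|\ge a\},\qquad F_a=I-E_a,\qquad R_a=J^{-1}E_a .$$
The projections $E_a$ and $F_a$ preserve the two summands, while $J$ and $R_a$ exchange them.

## 4 Problem Statement and Preliminaries

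Let $X=(S,W)$ and $Z=(S,Q)$ take values in standard Borel spaces. The *first stage* $g_0$ is the density of $W$ given $Z$ with respect to a probability measure $\mu$. The *propensity* $\pi_0$ is the law of $Q$ given $S$.

The density bounds of Li et al. (2024) concern all of $X$ given $Z$. They fail when there is a shared covariate, as in the experiments of that paper. We impose them conditionally on the covariate.

**Assumption 1 (Bounded first stage).** $1/\Lambda\le g_0\le\Lambda$ for a fixed $\Lambda\ge2$.

**Assumption 2 (Source condition).** $|Y|\le1$ and $\mathcal Th_0=r_0$, where $h_0=(\mathcal T^*\mathcal T)^{\beta/2}w_0$ with $\beta>0$ and $\|w_0\|\le1$.

Such an $h_0$ is automatically the least-norm solution. The next assumption describes what the analyst knows about $\pi_0$.

**Assumption 3 (Propensity accuracy).** $|d\pi_0/d\bar\pi-1|\le\tau$ for a given working propensity $\bar\pi$.

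A randomized experiment has $\tau=0$. In an observational study, $\bar\pi$ may be fitted on separate data.

Let $\mathcal H$ be a set of at most $M$ candidate functions of $X$, each bounded by one. We study
$$\mathfrak M=\sup_{g_0,\bar\pi,\mathcal H}\ \inf_{\hat h}\ \sup_P\ \mathbb E\|\hat h-h_0\|^2 .$$
The outer supremum is over sample spaces and triples satisfying Assumption 1. The inner supremum is over laws with first stage $g_0$ that satisfy Assumptions 2 and 3 and $\min_{h\in\mathcal H}\|h-h_0\|\le\epsilon$. The estimator knows $g_0,\bar\pi,\mathcal H,\beta,\tau,\epsilon$, and may output any function. Our lower bound therefore covers selection, aggregation and refitting.

## 5 Minimax Rate of Model Selection

**Theorem 4 (Minimax rate).** Let $M\ge2$, $\delta_n\le1/2$, $\epsilon\in[0,1/2]$, $\tau\in[0,1]$ and $\nu=\delta_n+\tau\epsilon$. Then
$$\mathfrak M\asymp\underbrace{\epsilon^2}_{\text{(i)}}+\underbrace{\nu^{2\beta/(\beta+1)}}_{\text{(ii)}}+\underbrace{\tau_\beta\,\nu}_{\text{(iii)}} .$$
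If Assumption 3 is dropped, then $\mathfrak M\asymp(\delta_n+\epsilon)^{2\bar\beta/(1+\bar\beta)}$.

The lower bounds hold even if $\mathcal T$ is injective, $g_0$ does not depend on $S$, the law of $S$ is known, $W$ takes eight values, and $Q$ consists of seven bits.

**Sketch of the proof.** We use four treatments with $\mathbb E[W_i\mid Z]=\sigma_iQ_i$. Instruments 1 and 4 are strong, instrument 3 is weak, and instrument 2 is intermediate. The task is to find the coefficient of $W_3$. The covariate has so many strata that, with high probability, none is observed twice. Signs drawn independently in each stratum are then averaged out.

We hide two signs. The first multiplies both a term $\epsilon W_4$ in $h_0$ and a correlation $\tau$ between $Q_3$ and $Q_4$. After averaging, this imitates a direct effect of $Q_3$ on $Y$ of size $\tau\epsilon$. The effective noise level thus rises from $\delta_n$ to $\nu$.

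The second sign multiplies two correlations of size $\tau$, one between $W_1$ and $W_2$ and one between $Q_2$ and $Q_3$. Their product does not depend on the sign. It tilts the weakest singular function by $\tau^2\sigma_3/\sigma_2$ in the $(W_1,W_3)$ plane. The source condition then permits a coefficient of that size on $W_3$, provided $\sigma_2^\beta\gtrsim\tau$.

Altogether the coefficient can be as large as $\Phi(\sigma_3)$, and its sign is undetectable when $\sigma_3\Phi(\sigma_3)\lesssim\nu$. Appendix A proves the lower bound, and Section 6 gives the upper bound. ∎

Term (i) is the error of the best candidate. Term (ii) is the classical rate for an inverse problem at noise level $\nu$. Term (iii) is the saturation caused by the propensity. Three consequences follow.

*The square-root loss is necessary.* If the propensity is unknown and $\beta\ge1$, then $\mathfrak M\gtrsim\epsilon$ for every $n$, already with two candidates. No method satisfies an oracle inequality $C\epsilon^2+o(1)$ uniformly over the model.

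*Saturation at $\beta=1$ is necessary.* If the propensity is unknown, the rate at $\epsilon=0$ is $\delta_n$ for all $\beta\ge1$. If it is known, the rate is $\delta_n^{2\beta/(\beta+1)}$.

*The required accuracy is explicit.* Let $\beta>1$. At $\epsilon=0$, the known-propensity rate is attainable if and only if
$$\tau\lesssim\delta_n^{\frac{\beta(\beta-1)}{(\beta+1)(2\beta-1)}}.$$
For fixed $M$, accuracy $n^{-1/4}$ thus suffices for every $\beta$, and no slower power does. As $n\to\infty$, a constant-factor oracle inequality holds if and only if $\tau\lesssim\epsilon^{\max\{1/\beta,\ \beta/(3\beta-1)\}}$.

These are minimax statements, and the hard law changes with $n$. Its strata can be encoded by one continuous covariate or by $O(\log n)$ binary ones.

## 6 Finite Sample Guarantees

### 6.1 Unknown propensity

Let $\hat{\mathcal T}$ be the conditional expectation operator of any first stage fitted on independent data. The Best-ERM rule of Li et al. (2024) is
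$$\hat h=\arg\min_{h\in\mathcal H}\ \mathbb E_n\big[(Y-\hat{\mathcal T}h(Z))^2+\alpha h(X)^2\big].$$

**Theorem 5 (Best-ERM).** Suppose Assumption 2 holds and $\min_{h\in\mathcal H}\|h-h_0\|\le\epsilon$. Let $\eta=\max_{h\in\mathcal H}\|(\hat{\mathcal T}-\mathcal T)h\|$. For $\alpha\in(0,1]$ and $\ell>0$, with probability at least $1-e^{-\ell}$,
$$\|\hat h-h_0\|^2\lesssim\alpha^{\bar\beta}+\frac{\delta_{n,\ell}^2+\epsilon^2+\eta^2}{\alpha}.$$

No density bound is needed. By Pinsker's inequality, $\eta^2$ is at most twice the average Kullback–Leibler error of the first stage. Together with Theorem 4, this settles how far (1) can be improved in our model. The term $\delta_n^2/\alpha^2$ can be replaced by $\delta_n^2/\alpha$, and the optimized bound is then minimax.

### 6.2 Approximately known propensity

Let $\bar P$ be the law of $(X,Z)$ obtained by replacing $\pi_0$ with $\bar\pi$. This leaves $\mathcal T$ unchanged but changes its adjoint. Let $\bar J,\bar E_a,\bar F_a,\bar R_a$ be the operators of Section 3 under $\bar P$. They act separately at each value of $S$, so they are determined by $g_0$ and $\bar\pi$ alone.

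> **Algorithm 1 (Orthogonal Selection).**
>
> **Require:** data, $\mathcal H$, $g_0$, $\bar\pi$, $\tau$, $\beta$, and a cutoff $a\in(0,1]$.
>
> 1. Set $b=4\max\{a,\tau^{1/\beta}\}$ and $\lambda=(4\tau/a)^2$.
> 2. For $h,h'\in\mathcal H$, put $k=(h+h')/2$, $f=h-h'$ and
> $$U_{h,h'}=(\mathcal Tk-Y)(\bar R_af+\lambda\mathcal Tf)+\sum_{i\ge0}(-1)^i(\bar R_b^{\,i}k)(\bar J^{\,i}\bar F_af).\tag{2}$$
>
> **Output:** $\hat h=\arg\min_{h\in\mathcal H}\max_{h'\in\mathcal H}\mathbb E_nU_{h,h'}$.

Here $\bar R_b^{\,0}=I$. The score estimates $\frac12(\|h-h_0\|^2-\|h'-h_0\|^2)$. Its first part compares the candidates in well-identified directions. The term $i=0$ favors the smaller norm in the remaining directions. The terms $i\ge1$ have mean zero if $\bar\pi$ is correct, and otherwise cancel the leading bias of the term $i=0$. The last step scans an $M\times M$ table, as in selection by pairwise tests (Birgé, 2006; Baraud et al., 2017).

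**Theorem 6 (Orthogonal Selection).** Suppose Assumptions 1–3 hold with $\tau\le1/2$, and $\min_{h\in\mathcal H}\|h-h_0\|\le\epsilon$. For $a\in(0,1]$ and $\ell>0$, with probability at least $1-e^{-\ell}$,
$$\|\hat h-h_0\|\lesssim\epsilon+\frac{\delta_{n,\ell}+\tau\epsilon}{a}+\Phi(a).$$

Appendix B proves both theorems and deduces the upper bound in Theorem 4.

## 7 Consequences for Iterative Estimators

Li et al. (2024) require the source element $w_0$, as well as $h_0$, to lie in the hypothesis class. This does not prevent saturation.

**Theorem 7 (Saturation in a linear class).** Fix $\beta>1$ with $\beta\ne2$, and $r\in(0,1/2]$. Let $\mathcal H=\{v^\top W:v\in\mathbb R^4,\ |v|\le r\}$. There is $c>0$ with the following property. For every large $n$ there are a first stage satisfying Assumption 1 and a family of laws with that first stage, all satisfying Assumption 2 with $h_0,w_0\in\mathcal H$, such that
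$$\inf_{\hat h}\sup_P\ P\big(\|\hat h-h_0\|^2\ge cn^{-1/2}\big)\ge1/4 .$$
Under these laws, $\|f\|_\infty\le2\|f\|$ for all $f\in\mathcal H-\mathcal H$.

The proof is in Appendix C.

**Remark 8 (Comparison with iterated RDIV).** Theorem 19 of Li et al. (2024) replaces the density lower bound by the condition $\|f\|_\infty\le\|f\|^\gamma$ on $\mathcal H-\mathcal H$. After enough iterations, it states the rate $\delta^{2\beta/(2+(2-\gamma)\beta)}$, where $\delta$ is a critical radius.

Our example meets these hypotheses. Represent each value of $X$ by a unit interval, so that $X$ given $Z$ has a Lebesgue density bounded by one, and take a singleton first-stage class. The $\gamma$-condition holds for any given $\gamma<1$ once $r$ is small, and we may take $\delta^2\asymp\log n/n$.

When $\gamma\beta>2$, the stated rate is $o(n^{-1/2})$. It therefore cannot hold, for any estimator, with constants depending only on $\beta$, $\gamma$ and the sup-norm bounds. The gap in the proof is that the bias bound for unconstrained Tikhonov iterates is applied to iterates constrained to $\mathcal H$. Our example does not contradict their Theorem 14, which assumes two-sided bounds on the full conditional density.

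## 8 Conclusion

With exogenous covariates, the instrument propensity determines how well NPIV models can be selected. When it is unknown, the RDIV selection rule is optimal, including its square-root loss and its saturation. A propensity model removes both losses at the rate given by Theorem 4.

Our sharp rate treats the first stage as known, and we do not claim that the dependence on $\eta$ in Theorem 5 is optimal. The optimal tuning uses $\beta$, $\tau$ and $\epsilon$. We have not addressed adaptation to these quantities, or smoothness restrictions on the propensity.

## Appendix A. Proof of the Lower Bound in Theorem 4

### A.1 Two facts about $\Phi$

Since $0<\nu\le1$, there is a unique $a_*\in(0,1]$ with $a_*\Phi(a_*)=\nu$. It satisfies $a_*\asymp\min\{\nu^{1/(\beta+1)},(\nu/\tau_\beta)^{1/2}\}$, and hence
$$\Phi(a_*)^2=\nu^2/a_*^2\asymp\nu^{2\beta/(\beta+1)}+\tau_\beta\nu.\tag{3}$$

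Next, for $a\in(0,1]$ and $m=\max\{a,\tau^{1/\beta}\}$,
$$\Phi(a)\asymp a^\beta+\tau^2a/m\asymp a^\beta+\tau am^{\beta-1}.\tag{4}$$
Indeed, if $\tau\le a^\beta$, all three expressions are of order $a^\beta$. Otherwise $\tau^2a/m=\tau am^{\beta-1}=\tau^{2-1/\beta}a$. This equals $\tau_\beta a$ when $\beta>1$, and is at most $\tau^2(a/m)^\beta\le a^\beta$ when $\beta\le1$.

### A.2 The design

Let $\mu$ be uniform on the eight points $(\pm\sqrt2,\pm\sqrt2,0,0)$ and $(0,0,\pm\sqrt2,\pm\sqrt2)$. Together with the constant, the functions
$$\psi_i=w_i\ \ (i\le4),\qquad\psi_5=w_1w_2/\sqrt2,\qquad\psi_6=w_3w_4/\sqrt2,\qquad\psi_7=w_1^2-1$$
form an orthonormal basis of $L_2(\mu)$. Each is bounded by $\sqrt2$.

Let $\bar\pi$ be uniform on $\{\pm1\}^7$ and put $\sigma=1/20$. For $\sigma_1,\dots,\sigma_4\in(0,\sigma]$ and $\sigma_5=\sigma_6=\sigma_7=\sigma$, define
$$g_0(w\mid q)=1+\sum_{i=1}^7\sigma_iq_i\psi_i(w)\in[1/2,3/2].$$
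Then $\mathcal T\psi_i=\sigma_iQ_i$, so $\mathcal T$ is injective whenever the propensity has full support.

The covariate $S$ is uniform on $N$ strata. Given $h_0$, we draw $Y\in\{\pm1\}$ independently of $W$ given $Z$, with conditional mean $\mathcal Th_0$.

Write $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_4)$. Let $\Delta_{ij}$ be the $4\times4$ matrix with ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere.

**Lemma 9 (Reduction to matrices).** Let $\Omega$ be symmetric with unit diagonal. Suppose that, in some stratum,
$$\frac{d\pi_0}{d\bar\pi}(q)=1+\frac{t_0}{\sqrt2\sigma}q_5+\sum_{i<j\le4}\Omega_{ij}q_iq_j>0 .$$
In that stratum, $W$ has density $1+t_0w_1w_2/2$ and second moment matrix $B=I+t_0\Delta_{12}$. Moreover,
$$\mathcal T^*\mathcal T(v^\top W)=(B^{-1}Kv)^\top W,\qquad K=\Sigma\Omega\Sigma .$$

*Proof.* Only $Q_5$ can have nonzero mean, and its mean is $t_0/(\sqrt2\sigma)$. This gives the density of $W$ and the matrix $B$.

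The law of $(W,Q)$ is invariant under negating $W$ and $Q_1,\dots,Q_4$ together. Hence $\mathcal T^*\mathcal T$ preserves odd functions of $W$, which on our eight points are exactly the linear functions. On this subspace the Gram matrix is $B$, and the quadratic form of $\mathcal T^*\mathcal T$ is $\mathbb E(v^\top\Sigma Q_{1:4})^2=v^\top Kv$. ∎

**Lemma 10 (Hidden signs).** Suppose that each stratum receives an independent random label, which determines the law of $(Q,W,Y)$ in that stratum. The resulting mixture law of the sample is within total variation $n^2/(2N)$ of $n$ i.i.d. draws from the label-averaged law.

*Proof.* The two laws give $(S_1,\dots,S_n)$ the same distribution. They agree conditionally on any distinct values of these variables. A repetition has probability at most $n^2/(2N)$. ∎

### A.3 A smooth function with a large weak coefficient

Take $a=a_*$ and $m=\max\{a,\tau^{1/\beta}\}$, and set
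$$t=\tau/40,\qquad\sigma_1=\sigma_4=\sigma,\qquad\sigma_2=\sigma m/2,\qquad\sigma_3=\sigma a/4 .$$
Thus $2\sigma_3\le\sigma_2\le\sigma/2$ and $t\lesssim\sigma_2^\beta$. Let
$$B=I+t\Delta_{12},\qquad K=\Sigma(I+t\Delta_{23}+t\Delta_{34})\Sigma .$$
Let $Kv^j=\lambda_jBv^j$, where $\lambda_1\le\dots\le\lambda_4$ and the $v^j$ are $B$-orthonormal. Finally, put $\iota=1$ if $\tau\epsilon>\delta_n$, and $\iota=0$ otherwise.

**Lemma 11.** There are $\kappa\asymp\Phi(a_*)$ and $0\le e\lesssim\epsilon$, with $t\sigma e=\iota\sigma_3\kappa$, such that $x=(1,0,\kappa,-e)^\top$ satisfies
$$\sum_{j=1}^4\lambda_j^{-\beta}(x^\top Bv^j)^2\lesssim1.\tag{5}$$

*Proof.* Since $t\le1/40$, the ratio of $v^\top Kv/v^\top Bv$ to $v^\top\Sigma^2v/v^\top v$ lies in $[0.9,1.1]$. By the min–max principle, $\lambda_1,\dots,\lambda_4$ are within these factors of $\sigma_3^2,\sigma_2^2,\sigma^2,\sigma^2$. Also $|v^j|\le2$.

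Let $(\lambda,v)$ be one of the first two eigenpairs, and put $p=\sigma^2/(\sigma^2-\lambda)\in[1,1.4]$. Rows 1 and 4 of $Kv=\lambda Bv$ give
$$v_1=(p-1)tv_2,\qquad v_4=-pt(\sigma_3/\sigma)v_3 .$$
For any $\kappa$ and $e$ with $t\sigma e=\iota\sigma_3\kappa$, it follows that
$$x^\top Bv=ptv_2+\kappa\big(1+\iota p\sigma_3^2/\sigma^2\big)v_3.\tag{6}$$

For the first eigenpair, row 2 gives $Dv_2=-t\sigma_2\sigma_3v_3$, where
$$D=\sigma_2^2-\lambda_1\big(1+(p-1)t^2\big)\in[\sigma_2^2/2,\ \sigma_2^2].$$
Using the value of $p$ for this eigenpair, define
$$\kappa=\frac{\sigma_3^\beta+pt^2\sigma_2\sigma_3/D}{1+\iota p\sigma_3^2/\sigma^2}.$$
By (4), $\kappa\asymp\sigma_3^\beta+t^2\sigma_3/\sigma_2\asymp\Phi(a_*)$, so $\sigma_3\kappa\asymp\nu$. If $\iota=0$, take $e=0$. If $\iota=1$, take $e=\sigma_3\kappa/(t\sigma)$, which is $O(\epsilon)$ because $\nu\le2\tau\epsilon$.

By (6), $x^\top Bv^1=\sigma_3^\beta v^1_3$, so the first term of (5) is bounded. Again by (6),
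$$|x^\top Bv^2|\lesssim t+\kappa\lesssim t+\sigma_3^\beta\lesssim\sigma_2^\beta,$$
so the second term is bounded. The last two terms are bounded because $\lambda_3,\lambda_4\ge0.9\sigma^2$ and $|x|\lesssim1$. ∎

### A.4 Terms (ii) and (iii)

Let $d=\lfloor\log_2M\rfloor$, and divide $N=4n^2d$ strata into $d$ equal blocks. Give each block a sign $\theta_j$, and give each stratum two signs $\xi,\zeta$. In a stratum of block $j$, use the propensity of Lemma 9 with
$$t_0=\xi t,\qquad\Omega=I+\xi\theta_jt\Delta_{23}+\theta_j\zeta t\Delta_{34}.$$
Then $|d\pi_0/d\bar\pi-1|\le17t\le\tau/2$. For a small constant $c>0$, set in that stratum
$$h_0=c(W_1+\theta_j\kappa W_3-\zeta eW_4),\qquad h_\theta=c(W_1+\theta_j\kappa W_3).$$
The candidate set is $\mathcal H=\{h_\theta:\theta\in\{\pm1\}^d\}$.

**Admissibility.** Let $O=\operatorname{diag}(1,\xi,\theta_j,\zeta)$. The matrices of the stratum are $OBO$ and $OKO$, and $h_0$ has coefficient vector $cOx$. By Lemma 9, $\|(\mathcal T^*\mathcal T)^{-\beta/2}h_0\|^2$ equals $c^2$ times the sum in (5). For small $c$ we therefore have $\|w_0\|\le1$, $|h_0|\le1/2$, $|h_\theta|\le1/2$ and $\|h_\theta-h_0\|=ce\le\epsilon$. Every choice of signs gives an admissible law.

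**Indistinguishability.** Draw all signs independently and uniformly. We have
$$\mathcal Th_0=c(\sigma Q_1+\theta_j\sigma_3\kappa Q_3-\zeta\sigma eQ_4).$$
When we average $(d\pi_0/d\bar\pi)(1+y\mathcal Th_0)$ over $\xi$ and $\zeta$, the only surviving cross term is $-cy\theta_jt\sigma eq_3$. The averaged density of $(Q,W,Y)$ in block $j$, relative to the uniform law, is therefore
$$g_0(w\mid q)\Big\{1+cy\big(\sigma q_1+(1-\iota)\theta_j\sigma_3\kappa q_3\big)\Big\}.$$
The factor in braces is at least $1/2$, and $(1-\iota)\sigma_3\kappa\lesssim\delta_n$.

Suppose $\theta$ and $\theta'$ differ in one coordinate. Their averaged laws have Kullback–Leibler divergence $O(c^2\delta_n^2/d)=O(c^2/n)$. For small $c$, Pinsker's inequality puts the $n$-fold products within total variation $1/4$. By Lemma 10, the sample laws given $\theta$ and given $\theta'$ are within total variation $1/2$. Hence every estimator of $\theta_j$ errs with probability at least $1/4$.

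**Risk.** We finish with Assouad's argument. Let $\hat\kappa_j$ be the average of $\int\hat h\,w_3\,d\mu$ over the strata of block $j$. The density of $W$ in each stratum is at least $1/2$, so Bessel's inequality gives
$$\|\hat h-h_0\|^2\ge\frac1{2d}\sum_j(\hat\kappa_j-c\theta_j\kappa)^2\ge\frac{c^2\kappa^2}{2d}\sum_j\mathbf 1\{\operatorname{sign}\hat\kappa_j\ne\theta_j\}.$$
The Bayes risk is at least $c^2\kappa^2/8\asymp\Phi(a_*)^2$. By (3), this gives terms (ii) and (iii).

### A.5 Term (i)

Take $\pi_0=\bar\pi$, $\mathcal H=\{0\}$, $N=2n$ and $h_0=c\epsilon\zeta W_1$, with an independent uniform sign $\zeta$ in each stratum. The source norm is $c\epsilon\sigma^{-\beta}$, so these laws are admissible for small $c$. At least half of the strata are unobserved, and their signs are independent of the data. The Bayes risk is at least $c^2\epsilon^2/2$.

The lower bound without Assumption 3 follows from the case $\tau=1$. ∎

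## Appendix B. Proof of Theorems 5 and 6

Fix $h^\dagger\in\mathcal H$ with $\|h^\dagger-h_0\|\le\epsilon$. We use Bernstein's inequality with a union bound in the following form. Given at most $M$ bounded functions $U$ of an observation, with probability at least $1-e^{-\ell}$ they all satisfy
$$\mathbb E_nU\ge\mathbb EU-C\big(\delta_{n,\ell}\|U\|+\delta_{n,\ell}^2\|U\|_\infty\big).\tag{7}$$

### B.1 Proof of Theorem 5

For $h\in\mathcal H$, put $f=h-h^\dagger$ and $V^2=\|\hat{\mathcal T}f\|^2+\alpha\|f\|^2$. Let $U$ be the regularized loss of $h$ minus that of $h^\dagger$. Then $|U|\le4|\hat{\mathcal T}f|+2\alpha|f|$, so $\|U\|\lesssim V$ and $\|U\|_\infty\lesssim1$. Moreover,
$$\mathbb EU=V^2+2\langle\hat{\mathcal T}h^\dagger-r_0,\hat{\mathcal T}f\rangle+2\alpha\langle h^\dagger-h_0,f\rangle+2\alpha\langle h_0,f\rangle .$$
The two middle terms are $O((\epsilon+\eta)V)$. For the last term, the source condition and Hölder's inequality for the spectral measure give
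$$\alpha|\langle h_0,f\rangle|\le\alpha\|(\mathcal T^*\mathcal T)^{\bar\beta/2}f\|\le\alpha\|\mathcal Tf\|^{\bar\beta}\|f\|^{1-\bar\beta}\le\alpha^{(1+\bar\beta)/2}(V+2\eta).$$

At $h=\hat h$ we have $\mathbb E_nU\le0$. With $\rho=\epsilon+\eta+\delta_{n,\ell}+\alpha^{(1+\bar\beta)/2}$, inequality (7) yields $V^2\lesssim\rho V+\rho^2$. Hence $\|f\|^2\lesssim\rho^2/\alpha$, and the triangle inequality completes the proof. ∎

### B.2 Comparing the two laws

Assume from now on that $\tau\le1/2$. Write $\langle\cdot,\cdot\rangle_\circ$ and $\|\cdot\|_\circ$ for the inner product and norm under $\bar P$. Both $dP_Z/d\bar P_Z$ and its conditional expectation $dP_X/d\bar P_X$ lie in $[1-\tau,1+\tau]$. The two norms therefore agree within a factor $\sqrt2$, and
$$|\langle u,v\rangle-\langle u,v\rangle_\circ|\le\tau\|u\|_\circ\|v\|_\circ.\tag{8}$$

Every vector below lies in one of the two summands $L_2(X)$ and $L_2(Z)$. For each such $v$ there is a multiplication operator $G$, with $|G-1|\le\tau$, such that
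$$\bar JGv=GJv.\tag{9}$$
For $v\in L_2(X)$, take $G=I$. For $v\in L_2(Z)$, let $G$ multiply by the density ratio on each summand. Then $\langle\bar JGv,h\rangle_\circ=\langle v,\mathcal Th\rangle=\langle GJv,h\rangle_\circ$ for every $h\in L_2(X)$.

The next lemma is a relative perturbation bound of the kind studied by Eisenstat and Ipsen (1995).

**Lemma 12.** If $v=E_{4b}v$, then $\|\bar F_bv\|_\circ\le3\tau\|v\|$.

*Proof.* Let $\gamma\le\sqrt2$ be the smallest constant with $\|\bar F_bv\|_\circ\le\gamma\|v\|$ for all such $v$ in either summand. Write $v=Jv'$ with $v'=R_{4b}v$, so that $v'=E_{4b}v'$ and $\|v'\|\le\|v\|/(4b)$. Applying (9) to $v'$ gives
$$\bar F_bv=\bar F_b(I-G)v+\bar J\bar F_bv'+\bar J\bar F_b(G-I)v' .$$
On the range of $\bar F_b$, the operator $\bar J$ has norm at most $b$. Hence $\gamma\le\sqrt2\tau+\gamma/4+\sqrt2\tau/4$, and so $\gamma\le3\tau$. ∎

### B.3 Bias of the correction series

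The expectation of the series in (2) is the bilinear form
$$\mathcal B(k,f)=\sum_{i\ge0}(-1)^i\langle\bar R_b^{\,i}k,f_i\rangle,\qquad f_i=\bar J^{\,i}\bar F_af .$$
Since $\|f_i\|_\circ\le a^i\|f\|_\circ$ and $a/b\le1/4$, this series and those below converge geometrically.

**Lemma 13.** $|\mathcal B(h_0,f)|\lesssim\Phi(a)\|f\|_\circ$.

*Proof.* For $i\ge0$ define
$$u_i=\bar R_b^{\,i}h_0,\qquad v_i=R_{4a}^{\,i}E_{4a}h_0,\qquad d_i=u_i-v_i .$$
By the source condition, $\|d_0\|=\|F_{4a}h_0\|\le(4a)^\beta$.

*Step 1: two cancellations.* We have $v_{2j}=\mathcal T^*v_{2j+1}$ and $f_{2j+1}=\mathcal Tf_{2j}$. Hence $\langle v_{2j},f_{2j}\rangle=\langle v_{2j+1},f_{2j+1}\rangle$, and
$$\mathcal B(h_0,f)=\sum_{i\ge0}(-1)^i\langle d_i,f_i\rangle .$$
For $j\ge1$ we also have $d_{2j-1}=\mathcal Td_{2j}$, and therefore $\langle d_{2j-1},f_{2j-1}\rangle_\circ=\langle d_{2j},f_{2j}\rangle_\circ$. Thus the terms with $i\ge1$ cancel in pairs under $\bar P$. By (8),
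$$|\mathcal B(h_0,f)|\lesssim\Big(a^\beta+\tau\sum_{i\ge1}a^i\|d_i\|_\circ\Big)\|f\|_\circ .$$
Put $\omega=a^\beta+ab^{\beta-1}$. By (4), it suffices to prove that $\sum_{i\ge1}a^i\|d_i\|_\circ\lesssim\omega$.

*Step 2: spectral bounds.* For $i\ge1$ and $s\ge4a$, we have $(a/s)^is^\beta\le4^{1-i}as^{\beta-1}$. Since $h_0=|J|^\beta w_0$, maximizing over $s\in[4a,1]$ and over $s\in[4a,4b]$ gives
$$a^i\|v_i\|\lesssim4^{-i}(a^\beta+a),\qquad a^i\|F_{4b}v_i\|\lesssim4^{-i}\omega .$$
Also $\tau\le b^\beta$ and $b\le4$, so $\tau a\le4\tau a/b\le4\omega$. Together with $\|v_0\|\le1$, this yields
$$\frac{\tau a}{b}\|v_0\|+\tau\sum_{i\ge1}a^i\|v_i\|+\sum_{i\ge1}a^i\|F_{4b}v_i\|\lesssim\omega.\tag{10}$$

*Step 3: the part below $b$.* For $i\ge1$ we have $\bar F_bu_i=0$. By Lemma 12,
$$\|\bar F_bd_i\|_\circ\le\sqrt2\|F_{4b}v_i\|+3\tau\|v_i\|.$$
By (10), $\sum_{i\ge1}a^i\|\bar F_bd_i\|_\circ\lesssim\omega$.

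*Step 4: the part above $b$.* Apply (9) to $v_{i+1}$, and then apply $\bar R_b$. This gives $\bar E_bGv_{i+1}=\bar R_bGv_i$. Hence, for $i\ge0$,
$$\bar E_bd_{i+1}=\bar R_bd_i-\bar R_b(G-I)v_i+\bar E_b(G-I)v_{i+1},$$
and so
$$\|\bar E_bd_{i+1}\|_\circ\le\frac{\|\bar E_bd_i\|_\circ+\tau\|v_i\|_\circ}{b}+\tau\|v_{i+1}\|_\circ .$$
Multiply by $a^{i+1}$ and sum over $i\ge0$. By (10) and $a/b\le1/4$, the finite quantity $A=\sum_{i\ge1}a^i\|\bar E_bd_i\|_\circ$ satisfies $A\le(A+\|d_0\|_\circ)/4+C\omega$. Thus $A\lesssim\omega$. Adding Steps 3 and 4 proves the lemma. ∎

### B.4 Proof of Theorem 6

Define the norm $V$ by $V(f)^2=\|f\|_\circ^2+\lambda\|\mathcal Tf\|_\circ^2$.

**Mean of the score.** We have $\mathbb EU_{h,h'}=\mathcal A(k-h_0,f)+\mathcal B(h_0,f)$, where
$$\mathcal A(u,f)=\langle\mathcal Tu,\bar R_af+\lambda\mathcal Tf\rangle+\mathcal B(u,f).$$
Suppose that every inner product in $\mathcal A$ is replaced by its version under $\bar P$. The terms with $i\ge1$ then vanish, because their two arguments have disjoint spectral supports. Since $\langle\mathcal Tu,\bar R_af\rangle_\circ=\langle u,\bar E_af\rangle_\circ$, the remaining terms sum to
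$$\langle u,f\rangle_\circ+\lambda\langle\mathcal Tu,\mathcal Tf\rangle_\circ,$$
which is the inner product associated with $V$. By (8) and $\tau/a=\sqrt\lambda/4$, the replacement changes $\mathcal A(u,f)$ by at most
$$\tau\Big(\frac{\|\mathcal Tu\|_\circ\|f\|_\circ}{a}+\lambda\|\mathcal Tu\|_\circ\|\mathcal Tf\|_\circ+\frac43\|u\|_\circ\|f\|_\circ\Big)\le\Big(\frac14+\frac{4\tau}3\Big)V(u)V(f).$$
The last factor in parentheses is at most $11/12$. Therefore $\mathcal A(f,f)\ge V(f)^2/12$ and $|\mathcal A(u,f)|\le2V(u)V(f)$.

Now take $h'=h^\dagger$. Then $k-h_0=f/2+(h^\dagger-h_0)$ and $V(h^\dagger-h_0)\lesssim\epsilon+\tau\epsilon/a$. By Lemma 13,
$$\mathbb EU_{h,h^\dagger}\ge\frac{V(f)^2}{24}-C\Big(\epsilon+\frac{\tau\epsilon}a+\Phi(a)\Big)V(f).\tag{11}$$

**Fluctuation of the score.** By Assumption 1, under $\bar P$ and given $S$, the joint law of $(W,Q)$ has density at most $\Lambda^2$ with respect to the product of its marginals. Hence $|\bar Ju|\le\Lambda^2\,\mathbb E_{\bar P}[u^2\mid S]^{1/2}$. Functions of $\bar J$ act separately at each value of $S$. For every bounded even or odd $\varphi$, it follows that
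$$\|\bar J\varphi(\bar J)u\|_\infty\le\Lambda^2\sup|\varphi|\;\|u\|_\infty .$$
This gives, for all $i\ge0$,
$$\|\bar R_af\|_\infty\lesssim a^{-2},\qquad\|\bar R_b^{\,i}k\|_\infty\lesssim b^{-i-1},\qquad\|f_i\|_\infty\lesssim a^{i-1}.$$
For $i=0$ we used $b\le4$ and $f_0=f-\bar J\bar R_af$.

We also have $|\mathcal Tk-Y|\le2$, $\sqrt\lambda\le2/a$, $\|\bar R_af\|_\circ\le\|f\|_\circ/a$ and $\|f_i\|_\circ\le a^i\|f\|_\circ$. Summing the geometric series in (2), we obtain
$$\|U_{h,h^\dagger}\|\lesssim V(f)/a,\qquad\|U_{h,h^\dagger}\|_\infty\lesssim a^{-2}.\tag{12}$$

**Selection.** Let $\rho=\epsilon+(\delta_{n,\ell}+\tau\epsilon)/a+\Phi(a)$. By (7), (11) and (12), with probability at least $1-e^{-\ell}$,
$$\mathbb E_nU_{h,h^\dagger}\ge V(h-h^\dagger)^2/48-C\rho^2\qquad\text{for all }h\in\mathcal H .$$
The score is antisymmetric, so $\max_{h'}\mathbb E_nU_{h^\dagger,h'}\le C\rho^2$. By the definition of $\hat h$, also $\mathbb E_nU_{\hat h,h^\dagger}\le C\rho^2$. Hence $V(\hat h-h^\dagger)\lesssim\rho$, and $\|\hat h-h_0\|\lesssim\rho$. ∎

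### B.5 The upper bound in Theorem 4

Neither estimator depends on $\ell$, and $1/n\lesssim\delta_n^2$. Integrating the tails in Theorems 5 and 6 therefore gives the same bounds in mean square, with $\delta_n$ in place of $\delta_{n,\ell}$.

If $\tau\le1/2$, apply Theorem 6 with $a=a_*$ and use (3).

If $\tau>1/2$, or if Assumption 3 is dropped, apply Theorem 5 with $\hat{\mathcal T}=\mathcal T$ and $\alpha=(\delta_n+\epsilon)^{2/(1+\bar\beta)}$. The risk is $O((\delta_n+\epsilon)^{2\bar\beta/(1+\bar\beta)})$, which is the claimed order in both cases. ∎

## Appendix C. Proof of Theorem 7

Constants in this appendix may also depend on $r$. Use the design of Section A.2 with
$$N=4n^2,\qquad t=1/40,\qquad\sigma_1=\sigma_2=\sigma,\qquad\sigma_3=\sigma n^{-1/4},\qquad\sigma_4=\sigma/2 .$$
Take one global sign $\theta$, and an independent uniform sign $\xi$ in each stratum. In Lemma 9, set
$$t_0=0,\qquad\Omega=I+\xi t(\Delta_{12}+\Delta_{24}+\theta\Delta_{23}).$$
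Then $X$ is uniform and $B=I$. Since $|W|=2$, we have $\|v^\top W\|_\infty\le2\|v^\top W\|$. Let $K$ be the matrix of Lemma 9 for $\xi=\theta=1$. For general signs the matrix is $OKO$, where $O=\operatorname{diag}(1,\xi,\theta,1)$.

**Eigenvectors.** At $\sigma_3=0$, the matrix $K$ is the direct sum of zero and a positive definite tridiagonal matrix on the coordinates $(1,2,4)$. The off-diagonal entries of the latter are nonzero, so its three eigenvalues are simple.

None of its eigenvectors has $v_2=0$. Otherwise row 2 would give $\sigma_1v_1+\sigma_4v_4=0$, so both $v_1$ and $v_4$ would be nonzero. Rows 1 and 4 would then force $\sigma_1=\sigma_4$.

For small $\sigma_3$, the top three eigenpairs $(\lambda_j,v^j)$ of $K$ can therefore be normalized by $v^j_2=1$, and they are continuous at $\sigma_3=0$. Row 3 gives
$$v^j_3=\frac{t\sigma\sigma_3}{\lambda_j-\sigma_3^2}.$$

**The target.** Let $p\in\mathbb R^3$ be the cross product of $(1,1,1)$ and $(\lambda_j^{\beta/2})_{j\le3}$. Put
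$$x'=\sum_jp_jv^j,\qquad x=K^{\beta/2}x'=\sum_jp_j\lambda_j^{\beta/2}v^j .$$
Both vectors are bounded, and $x_2=x_2'=0$. As $\sigma_3\to0$,
$$x_3/\sigma_3\to t\sigma\sum_jp_j\lambda_j^{\beta/2-1},$$
where the right side is evaluated at $\sigma_3=0$.

There $p\ne0$ and the $\lambda_j$ are distinct and positive. By Rolle's theorem, the function $s\mapsto\sum_jp_j\lambda_j^s$ has at most two real zeros. By construction, these are $0$ and $\beta/2$. Since $\beta\ne2$, the point $\beta/2-1$ is neither of them. The limit is therefore nonzero, and $|x_3|\asymp n^{-1/4}$ for large $n$.

Set $h_0=c'(Ox)^\top W$ and $w_0=c'(Ox')^\top W$. Then $h_0=(\mathcal T^*\mathcal T)^{\beta/2}w_0$. Because $x_2=x_2'=0$, neither function depends on $\xi$. For small $c'$, both lie in $\mathcal H$ and $|h_0|\le1/2$.

**Testing.** Averaging over $\xi$ gives the density $g_0(w\mid q)\{1+y\mathcal Th_0(q)\}$. The two values of $\theta$ change $\mathcal Th_0$ by $2c'\sigma_3|x_3|=O(c'n^{-1/2})$. As in Section A.4, the two mixture laws of the sample are within total variation $1/2$ when $c'$ is small.

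The two targets are at distance $2c'|x_3|$. Hence, under at least one law of the family, any estimator has error at least $c'|x_3|\asymp n^{-1/4}$ with probability at least $1/4$. ∎
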